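# Optimal Lower Bounds and Efficient Binary Hypothesis Tests for Softmax Models and Leverage Score Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Gu, Song and Yin studied the number $N^*$ of queries needed to distinguish two softmax models, or two leverage score models, with $n\times d$ parameter matrices. They asked whether their $\Omega(\epsilon^{-1})$ lower bound for leverage scores can be made quadratic, and whether good queries can be computed efficiently. We answer both questions.

We determine the optimal form of the lower bound. It gains a factor of $d$, is linear in $\epsilon^{-1}$ in general, and becomes quadratic when the rows are bounded away from zero.

We also give efficient tests for every pair of models. For softmax models our test uses $O(nN^*)$ queries, and it is NP-hard to replace $n$ by $n^{1-\eta}$. For leverage score models our test uses $(nN^*)^{O(1)}$ queries, and it is NP-hard to bring the exponent of $N^*$ close to one.

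## 1 Introduction

Softmax distributions drive attention and token generation in large language models. Leverage score distributions are a basic sampling tool in linear algebra and graph algorithms. In both cases a matrix determines a family of distributions, and an input selects one of them. Someone who wants to tell two such models apart must first choose the input, and this choice is a nonconvex optimization problem. This leads to the following question.

> *How many queries are needed to distinguish two models when the queries must be found efficiently?*

We use the models of Gu, Song and Yin [GSY25]. Let $A\in\mathbb R^{n\times d}$.

- The model $\mathtt{SoftMax}_A$ accepts $x$ with $\|x\|_2\le E$ and returns $i\in[n]$ with probability proportional to $\exp(Ax)_i$.
- The model $\mathtt{Leverage}_A$ accepts $s$ with $c\le s_i^2\le C$ and returns $i$ with probability proportional to the $i$-th leverage score of $\mathrm{Diag}(s)^{-1}A$. We write $\kappa=C/c>1$.

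For two known matrices $A$ and $B$, let $N^*$ be the least number of adaptive queries that identifies the true model with probability $2/3$.

The work [GSY25] expresses $N^*$ through a maximum of Hellinger distances over all inputs. Its main theorems give lower bounds in terms of the distance between $A$ and $B$. They also give the upper bound $O(\epsilon^{-2}\nu^{-1})$ for $B=A+\epsilon M$ and sufficiently small $\epsilon$, where $\nu$ is another maximum over inputs. The tests repeat a maximizing input, and computing that input or the value $\nu$ is left open.

### 1.1 Main Result

We call a tester *efficient* if its running time is polynomial in the input length and in $N^*$.

**Theorem 1.1** (Informal version of Theorems 3.2 and 3.3). *For softmax models:*

1. *Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient tester uses $n^{1-\eta}(N^*)^{O(1)}$ queries, for any $\eta>0$ (Lower bound).*
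2. *There is an efficient tester that uses $O(nN^*)$ queries for all $A$, $B$ and $E$ (Upper bound).*

*Likewise, $\nu$ can be approximated within $O(n)$ in polynomial time, and approximating it within $n^{1-\eta}$ is NP-hard.*

**Theorem 1.2** (Informal version of Theorems 4.2, 4.3 and 4.4). *For leverage score models:*

1. *Suppose that $A^\top A\succeq\delta I$, that all rows of $A$ have squared norm at least $\rho\ge0$, and that $\sum_i\|A_{i,*}^\top A_{i,*}-B_{i,*}^\top B_{i,*}\|\le\epsilon$. With $\lambda=\delta/\kappa$,*
$$N^*=\Omega\Big(1+\frac{d(\lambda+\sqrt{\lambda\rho})}{\epsilon}+\frac{d\lambda\rho}{\epsilon^2}\Big).$$
*This is attained for every $d\ge2$ and all values of the other parameters (Lower bound).*
2. *For each fixed $\kappa$, there is an efficient tester that uses $(nN^*)^{O(1)}$ queries for all $A$ and $B$. For some $\eta>0$, no efficient tester uses $n^{O(1)}(N^*)^{1+\eta}$ queries unless $\mathsf{NP}\subseteq\mathsf{BPP}$ (Upper bound).*

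For $\rho=0$, Part 1 has exactly the hypotheses of [GSY25, Theorem 4.2]. It improves that theorem from $\Omega(\lambda/\epsilon)$ to $\Omega(d\lambda/\epsilon)$ and shows that no quadratic bound holds under those hypotheses.

### 1.2 Related Work

**Hypothesis testing.** The closest work is [GSY25]. We know of no later improvement of its bounds, and of no earlier approximation guarantee for its input selection problems.

**Multinomial logit models.** Recent papers treat learning [CGK+26] and experimental design [LO26] for logit models. It is NP-hard to compute the worst-case discrepancy between two such models [WCJ+26, Section 8.2]. A query in these papers is a subset of labels, so their results concern a different problem.

**Leverage scores and principal minors.** Holodnak, Ipsen and Wentworth [HIW15] bound the change in one leverage score by principal angles. Lemma 4.1 follows their approach, summed over the rows.

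Recovering the signs of a symmetric matrix from products around cycles is classical [ES80, UBMR17]. Work on exact principal minor equivalence makes the entries of an inverse nonzero by a diagonal shift [HL84, CGGR24], and small minors can then settle the dense case [ACG+26]. Our leverage tester follows this outline. With noisy samples, however, the entries must be made large, and this is our main technical step.

**Roadmap.** Section 2 fixes the definitions. Sections 3 and 4 treat softmax models and leverage score models. Section 5 discusses the results and Section 6 lists open problems. The longer proofs are in Appendix A.

## 2 Preliminaries

Sections 2.1 and 2.2 cover notation and testing, Section 2.3 covers the two models, and Section 2.4 lists the outside results we use.

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{2\to\infty}$ for the largest row norm. The indicator vector of a set $J$ is $\mathbf 1_J$, and $t_+=\max\{t,0\}$. We assume $n\ge2$.

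The squared Hellinger distance is $H^2(p,q)=1-\sum_i\sqrt{p_iq_i}$. It satisfies $H^2\le \mathrm{TV}\le\sqrt2H$.

### 2.2 Hypothesis Testing

For a pair of models, let $\Delta$ be the maximum of $H^2$ between their output distributions over all admissible inputs.

**Lemma 2.1** ([GSY25, Theorems 3.1 and 4.1]). *The two transcript distributions of a $T$-query algorithm have total variation distance at most $\sqrt{2T\Delta}$. If an input has $H^2=h$, then $\lceil3/h\rceil$ repetitions of it give error at most $e^{-3}$. Hence $N^*=\Theta(1/\Delta)$.*

*Proof.* Conditioning on the past one query at a time shows that the transcripts satisfy $1-H^2\ge(1-\Delta)^T$. The likelihood ratio test on $T$ repetitions errs with probability at most $(1-h)^T$. ∎

**Definition 2.2.** An *efficient tester with query bound $T(n,N^*)$* is a randomized algorithm that receives the rational parameters of two models with $\Delta>0$. Under either hypothesis, with probability at least $2/3$, it answers correctly within $T(n,N^*)$ queries and within time polynomial in the input length and $N^*$.

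**Lemma 2.3.** *Let $T(n,N)=a\,n^{a'}N^{a''}$ with nonnegative constants. Suppose it is NP-hard to distinguish $N^*\le N$ from $T(n,N)\Delta\le1/200$, where $N$ is given and polynomially bounded. Then an efficient tester with query bound $T$ implies $\mathsf{NP}\subseteq\mathsf{BPP}$.*

*Proof.* Both models can be simulated to exponentially small error in polynomial time. Run the tester against each of them, and stop it at the time and query limits for $N$. The two probabilities of answering "$A$" differ by at least $1/3$ in the first case. By Lemma 2.1 they differ by at most $1/10$ in the second. Sampling separates the two cases. ∎

### 2.3 Softmax Model and Leverage Score Model

For softmax models, the local coefficient of [GSY25] is
$$\nu(A,M)=\max_{\|x\|\le E}\mathrm{Var}_{\mathtt{SoftMax}_A(x)}(Mx).$$

For leverage score models, all matrices have rank $d$. We describe an input by the weights $w_i=C/s_i^2\in[1,\kappa]$ and set
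$$W=\mathrm{Diag}(w),\qquad K^A(w)=A(A^\top WA)^{-1}A^\top,\qquad \sigma_i^A(w)=w_iK^A_{ii}(w).$$
The output distribution is $\sigma^A(w)/d$. It is unchanged when $w$ is multiplied by a scalar, so any positive $w$ with $\max w_i/\min w_i\le\kappa$ may be used. We have
$$\|K^A(w)\|\le 1/\min_iw_i,\qquad K^A_{ii}(w)=\partial_{w_i}\log\det(A^\top WA).$$
By the Cauchy–Binet formula, this determinant is affine in each $w_i$.

When $A$ has no zero row, the local coefficient of [GSY25, Theorem 4.3] equals
$$\nu(A,M)=\max_w\frac1{4d}\sum_i\frac{\dot\sigma_i^2}{\sigma_i^A},\qquad \dot\sigma=\partial_t\sigma^{A+tM}\big|_{t=0}.$$

### 2.4 Tools

- **Ellipsoid method** [GLS88]. A Lipschitz concave function can be maximized to additive error $\varepsilon$ over a convex body, given evaluation and separation oracles and known inner and outer balls. The time is polynomial in the input length and in the logarithms of $1/\varepsilon$, the Lipschitz constant and the radii.
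- **Independent set** [Hås99, Zuc07]. For every $\zeta\in(0,1/2)$, it is NP-hard to distinguish $m$-vertex graphs with independence number at least $m^{1-\zeta}$ from those with independence number at most $m^\zeta$.
- **Maximum cut** [BK99]. There are constants $\chi_1>\chi_0>0$ such that it is NP-hard to distinguish cubic $m$-vertex graphs with maximum cut at least $\chi_1m$ from those with maximum cut at most $\chi_0m$.
- **Two-constants theorem** [Ran95, Section 4.3]. Let an open half-plane contain a point $z_0$ and a nondegenerate compact segment $I$. There is $\omega\in(0,1]$ such that every holomorphic $\phi$ with $|\phi|\le1$ on the half-plane satisfies $|\phi(z_0)|\le(\max_I|\phi|)^\omega$.

## 3 Softmax Model

Section 3.1 gives two estimates of $\Delta$ that hold for all pairs. Section 3.2 uses the first for the lower bound, and Section 3.3 uses the second for the upper bound.

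### 3.1 General Result

For an input $x$, let $p=\mathtt{SoftMax}_A(x)$, $q=\mathtt{SoftMax}_B(x)$ and $z=(B-A)x$. For $i\ne j$, on the set of admissible $x$ with $u:=z_i-z_j\ge0$, define
$$g_{ij}(x)=(1-e^{-u/2})^2\min\{q_i,e^uq_j\}.$$
Let $g^*$ be the maximum of $g_{ij}(x)$ over all such $i$, $j$ and $x$.

**Theorem 3.1.** *Let $\epsilon=\|B-A\|_{2\to\infty}$. Then:*

1. $\frac18e^{-2\epsilon E}\,\nu(A,B-A)\le\Delta\le\frac14e^{2\epsilon E}\,\nu(A,B-A)$.
2. *$H^2(p,q)\ge g_{ij}(x)/4$ wherever $g_{ij}$ is defined, and $\Delta\le(n-1)g^*$.*

*Proof.* Let $\Gamma=1-(\sum_i\sqrt{p_iq_i})^2$, so that $H^2\le\Gamma\le2H^2$. Since $q_i$ is proportional to $p_ie^{z_i}$, Lagrange's identity gives
$$\Gamma=\frac{\sum_{i<j}p_ip_j(e^{z_i/2}-e^{z_j/2})^2}{\sum_ip_ie^{z_i}}.$$
By the mean value theorem,
$$\tfrac14e^{-2\|z\|_\infty}\mathrm{Var}_p(z)\le\Gamma\le\tfrac14e^{2\|z\|_\infty}\mathrm{Var}_p(z).\tag{1}$$
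This proves Part 1.

For Part 2, note that $q_ip_j=e^uq_jp_i$. We have
$$g_{ij}=\frac{(\sqrt{q_ip_j}-\sqrt{q_jp_i})^2}{\max\{p_i,p_j\}},\qquad \Gamma=\min_{t\in\mathbb R}\sum_k(\sqrt{q_k}-t\sqrt{p_k})^2.$$
Keeping only $k\in\{i,j\}$ gives
$$\Gamma\ge\frac{(\sqrt{q_ip_j}-\sqrt{q_jp_i})^2}{p_i+p_j}\ge \frac{g_{ij}}2.$$
In the other direction, let $j$ maximize $p_j$ and take $t=\sqrt{q_j/p_j}$. The term $k=j$ vanishes, and every other term equals $g_{kj}$ or $g_{jk}$. ∎

Since $\nu(A,B-A)\le\epsilon^2E^2$ and $\nu(A,tM)=t^2\nu(A,M)$, Part 1 contains both halves of the softmax theorem of [GSY25]. It also shows that their local formula holds, with absolute constants, whenever $\epsilon E\le1$.

### 3.2 Lower Bound

**Theorem 3.2.** *Fix $\eta\in(0,1)$ and $b\ge1$. For softmax models with $E=1$, it is NP-hard to approximate $N^*$ or $\nu$ within $n^{1-\eta}$. Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient tester has query bound $O(n^{1-\eta}(N^*)^b)$.*

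The proof, in Appendix A.1, builds an instance whose $\nu$ is proportional to the independence number of a given graph.

### 3.3 Upper Bound

**Theorem 3.3.** *Given $A$, $B$ and $E$, a deterministic polynomial-time algorithm finds an admissible input with $H^2\ge\Delta/(8n)$. Hence there is an efficient tester with query bound $O(nN^*)$. Also, $\nu(A,M)$ can be approximated within $O(n)$ in polynomial time.*

*Proof.* Fix $i\ne j$ and write $u=\langle m,x\rangle$. If $m=0$, then $g_{ij}=0$ and we skip the pair. Otherwise $\log g_{ij}$ is concave where $u>0$, because $\log(1-e^{-u/2})$, $\log q_i$ and $u+\log q_j$ are all concave in $x$.

We next move away from the singularity at $u=0$. Let $R=E\max\{\|A\|_{2\to\infty},\|B\|_{2\to\infty}\}$. The function $\log\min\{q_i,e^uq_j\}$ is $O(R/E)$-Lipschitz. Let $\theta\le1/2$ be a small constant multiple of $1/(1+R)$, and move a maximizer a fraction $\theta$ of the way to $Em/\|m\|$. This does not decrease $u$, and it reduces $g_{ij}$ by a factor of at most $\sqrt2$.

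We may therefore optimize over the cap $\{\|x\|\le E,\ u\ge\theta E\|m\|\}$. The cap contains a ball of radius $E/4$, and on it the Lipschitz constant of $\log g_{ij}$ has polynomial bit length. The ellipsoid method loses at most another factor $\sqrt2$.

For some pair, the resulting point has $g_{ij}\ge g^*/2$. By Theorem 3.1 it has $H^2\ge\Delta/(8(n-1))$. We output the best point, comparing values to relative error $1/n$. Lemma 2.1 gives the tester.

For $\nu$, take $z=Mx$ and replace $g_{ij}$ by the log-concave function $u^2\min\{p_i,p_j\}$. Since $\mathrm{Var}_p(z)=\min_t\sum_kp_k(z_k-t)^2$, the argument for Part 2 of Theorem 3.1 places the variance between $1/2$ and $n-1$ times the largest of these functions. The same algorithm applies. ∎

## 4 Leverage Score Model

Section 4.1 gives a perturbation estimate. Section 4.2 contains the statistical and computational lower bounds, and Section 4.3 contains the efficient tester.

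### 4.1 General Result

**Lemma 4.1.** *If $A^\top A\succeq\delta I$ and $\lambda=\delta/\kappa$, then*
$$d\,\Delta\le\min\{\|A-B\|_F^2/\lambda,\ \|A-B\|_*/\sqrt\lambda\}.$$

*Proof.* Fix $w\in[1,\kappa]^n$. Let $\theta_1,\dots,\theta_d$ be the principal angles between the ranges of $W^{1/2}A$ and $W^{1/2}B$. Choose orthonormal bases $U,V$ of these ranges with $U^\top V=\mathrm{Diag}(\cos\theta_k)$. Then
$$dH^2=d-\sum_i\|U_{i,*}\|\|V_{i,*}\|\le d-\mathrm{tr}(U^\top V)\le\sum_k\sin^2\theta_k\le\sum_k\sin\theta_k.$$
The sines are the singular values of
$$(I-VV^\top)W^{1/2}A(A^\top WA)^{-1/2}=(I-VV^\top)W^{1/2}(A-B)(A^\top WA)^{-1/2}.$$
The factors on the left and right of $A-B$ have norms at most $\sqrt\kappa$ and $\delta^{-1/2}$. Both bounds follow. ∎

### 4.2 Lower Bound

**Theorem 4.2.** *Let $\delta,\epsilon>0$, $\rho\ge0$, $\kappa>1$ and $\lambda=\delta/\kappa$. Define*
$$\mathcal R=1+\frac{d(\lambda+\sqrt{\lambda\rho})}{\epsilon}+\frac{d\lambda\rho}{\epsilon^2}.$$
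*Every pair satisfying*
$$A^\top A\succeq\delta I,\qquad\min_i\|A_{i,*}\|^2\ge\rho,\qquad\sum_i\|A_{i,*}^\top A_{i,*}-B_{i,*}^\top B_{i,*}\|\le\epsilon\tag{2}$$
*has $N^*=\Omega(\mathcal R)$. For every $d\ge2$, some pair with $n\le2d$ satisfies (2) and has $N^*=O(\mathcal R)$. The implied constants are absolute.*

*Proof.* Changing the sign of a row changes neither the model nor (2). We may thus assume that the $i$-th rows $x,y$ of $A,B$ satisfy $\langle x,y\rangle\ge0$.

Put $u=x-y$ and $v=x+y$, so that $\|v\|\ge\max\{\|u\|,\sqrt\rho\}$. The $i$-th summand in (2) is
$$\epsilon_i=\tfrac12\|uv^\top+vu^\top\|=\tfrac12\big(\|u\|\|v\|+|\langle u,v\rangle|\big).\tag{3}$$
Hence $\|u\|^2\le2\epsilon_i$ and $\sqrt\rho\,\|u\|\le2\epsilon_i$. The nuclear norm is at most the sum of the row norms, so Lemma 4.1 gives
$$d\,\Delta\le\min\Big\{\frac{2\epsilon}\lambda,\ \frac{2\epsilon}{\sqrt{\lambda\rho}},\ \frac{4\epsilon^2}{\lambda\rho}\Big\}.$$
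Lemma 2.1 gives the lower bound. The matching pairs are constructed in Appendix A.2. ∎

Efficient testers face a further obstruction, proved in Appendix A.3.

**Theorem 4.3.** *Fix $\kappa>1$. There is $\eta>0$ such that, unless $\mathsf{NP}\subseteq\mathsf{BPP}$, no efficient tester has query bound $n^{O(1)}(N^*)^{1+\eta}$. For every $\zeta>0$, it is NP-hard to approximate $N^*$ or $\nu$ within $2^{n^{1-\zeta}}$.*

### 4.3 Upper Bound

Theorem 4.3 rules out a guarantee of the form $\mathrm{poly}(n)\cdot N^*$. In its hard instances, the two matrices differ by one sign on a long cycle. A poor choice of weights loses a factor at each stage of that cycle, and the losses multiply. The next theorem shows that the total loss can always be kept polynomial in $nN^*$.

**Theorem 4.4.** *Fix $\kappa>1$. There are a constant $b=b(\kappa)$ and a randomized polynomial-time algorithm that, given $A$ and $B$, finds with probability at least $0.99$ an admissible input with*
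$$H^2\ge(\Delta/n)^b.$$
*Hence there is an efficient tester with query bound $(nN^*)^{O(1)}$.*

The theorem makes no assumption on conditioning, row norms or the distance between $A$ and $B$. The proof is in Appendix A.4 and has three steps.

1. For each $i$, we compute one input that makes all entries in column $i$ of $K^A$ as large as they can be on a small box, up to a power and a polynomial factor.
2. Suppose the models nearly agree at these inputs, and also after one or two weights are changed. We show that they then nearly agree on the whole small box.
3. Analytic continuation extends this agreement to all admissible inputs.

## 5 Discussion

**Scope of the results.** The hard softmax instances have polynomially large logits. Bounded logits are easier. Let $R$ be as in the proof of Theorem 3.3 and let $\Pi=I-\mathbf 1\mathbf 1^\top/n$. Since $e^{-2R}\le np_i\le e^{2R}$, inequality (1) puts $\Gamma$ within a factor $e^{6R}$ of $\|\Pi(B-A)x\|^2/(4n)$. For $R=O(1)$, a top right singular vector of $\Pi(B-A)$, scaled to norm $E$, is therefore optimal up to a constant.

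**Technical novelty.** The main new tool is the rounding procedure in Lemma A.1. Its relaxation is of the kind used for structured uncertainty in control [Doy82]. Gaussian rounding follows [GW95], and repeated truncation at shrinking scales is in the spirit of [dLKK77]. The difficulty here is that the allowed range of each coordinate depends on the rounded vector itself. We handle this by solving a contraction in each round and tracking a negative moment of the slack.

## 6 Conclusion and Future Directions

We found the optimal distance-based lower bound for leverage score models, and gave efficient tests for all pairs in both families. For softmax models the cost of efficiency is determined up to $n^{o(1)}$, assuming $\mathsf{NP}\not\subseteq\mathsf{BPP}$.

For leverage score models we show that the best exponent of $N^*$ is finite and, under the same assumption, larger than one. We do not determine it, and our exponent is large. Its value, and whether it must grow with $\kappa$, remain open.

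# Appendix

**Roadmap.** Section A.1 proves the softmax lower bound. Sections A.2 and A.3 complete the leverage score lower bounds. Section A.4 proves the leverage score upper bound.

## A Missing Proofs

### A.1 Lower Bound for Softmax Model

*Proof of Theorem 3.2.* Take a graph on $m\ge2$ vertices with independence number $\alpha$. Write the input as $x=(x_0,\dots,x_m)$, and put $y_v=mx_v$ and $L=4m^3$. Each vertex $v$ has three *penalty forms*:
$$-y_v,\qquad y_v-x_0,\qquad\sum_{u\sim v}(x_0-y_u)-my_v.$$

The matrix $A$ has $n=5m$ rows. For each $v$ it has one row with logit $0$, one *vertex row* with logit $-Ly_v$, and three rows whose logits are $3mL$ times the penalty forms.

Let $(Mx)_i=x_0$ on vertex rows and $(Mx)_i=0$ elsewhere. If $\pi$ is the total probability of the vertex rows, then $\mathrm{Var}(Mx)=x_0^2\pi(1-\pi)$. We claim that
$$\frac{\alpha}{40m}\le\nu(A,M)\le\frac{4\alpha}m.\tag{4}$$

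**Lower estimate.** Set $x_0=1/2$. Set $y_v=0$ on a maximum independent set and $y_v=1/2$ elsewhere. Then $\|x\|\le1$ and all logits are nonpositive. Thus $\alpha/(5m)\le\pi\le1/2$.

**Upper estimate.** Let $\xi$ be the maximum of zero and all penalty forms. Each vertex row has weight $e^{-Ly_v}\le e^{L\xi}$. If $\xi\ge1/L$, then $\pi\le me^{(1-3m)L\xi}\le1/m$. If $|x_0|\le1/m$, the variance is at most $1/m^2$.

In the remaining case, $\xi<1/L$ and $|x_0|>1/m$. The first two forms give $x_0\ge-2\xi$, so $x_0>1/m$. Let $I=\{v:y_v\le1/(4m^2)\}$. If $v\in I$ had a neighbor in $I$, the third form at $v$ would be at least
$$\frac1m-\frac1{4m^2}-(m-1)\xi-\frac1{4m}>\xi,$$
which is impossible. So $I$ is independent.

Vertex rows in $I$ have weight at most $e$, the other vertex rows have weight at most $e^{-m}$, and the total weight is at least $m$. Hence $\pi\le(e\alpha+1)/m$. This proves (4).

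**Conclusion.** Take $B=A+M$. Since $\|M\|_{2\to\infty}=1$, Theorem 3.1 gives $\Delta=\Theta(\alpha/m)$. It is therefore NP-hard to distinguish $N^*=O(m^\zeta)$ from $\Delta=O(m^{\zeta-1})$, and $\nu$ has the same gap. Choosing $\zeta<\eta/(b+1)$ proves the approximation claims. Lemma 2.3 then proves the claim about testers. ∎

### A.2 Tightness of the Lower Bound for Leverage Score Model

*Proof of the second part of Theorem 4.2.* Let $\psi(t)=\min\{1,t/\lambda,t^2/(\lambda\rho)\}$, omitting the last term if $\rho=0$.

For each $t>0$ we construct a pair of blocks with at most two columns that satisfies (2) with $t$ in place of $\epsilon$. At a suitable input, the two scores of one row will satisfy $(\sqrt\sigma-\sqrt{\sigma'})^2=\Omega(\psi(t))$.

**Case $\rho\le\lambda$.** Let $t'=\min\{t,\lambda\}$. Use the columns $(\sqrt\delta,\sqrt\rho)^\top$ and $(\sqrt\delta,\sqrt{\rho+t'})^\top$, with $w=(1,\kappa)$.

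The second row has scores $\rho/(\lambda+\rho)$ and $(\rho+t')/(\lambda+\rho+t')$. They differ by at least $t'/(6\lambda)$, and both are at most $(\rho+t')/\lambda$. Hence
$$(\sqrt\sigma-\sqrt{\sigma'})^2\ge\frac{t'^2}{144\lambda(\rho+t')}=\Omega(\psi(t)).$$

**Case $\rho>\lambda$.** Use two rows $(\pm\sqrt\delta,\sqrt{\delta+\rho})$ of weight $1$ and two rows $(\pm x,\sqrt\rho)$ of weight $\kappa$. Take $x=\sqrt\lambda$ in $A$ and $x=(1+\theta)\sqrt\lambda$ in $B$, where $\theta=\min\{1,t/(8\sqrt{\lambda\rho})\}$. By (3), the sum in (2) is at most $8\theta\sqrt{\lambda\rho}\le t$.

The weighted Gram matrix is diagonal. The score of the row $(x,\sqrt\rho)$ is therefore $x^2/(2(\lambda+x^2))$ plus a term independent of $x$. It changes by at least $\theta/10$, so $(\sqrt\sigma-\sqrt{\sigma'})^2\ge\theta^2/400=\Omega(\psi(t))$.

**Combining blocks.** Take the direct sum of $k\le\lfloor d/2\rfloor$ blocks with $t=\epsilon/k$, and pad it to $d$ columns with $\sqrt{\delta+\rho}\,I$. Then (2) holds and $\Delta=\Omega(k\psi(\epsilon/k)/d)$.

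Let $t_0=\max\{\lambda,\sqrt{\lambda\rho}\}$. If $\epsilon\le t_0$, take $k=1$. This gives $N^*=O(d/\psi(\epsilon))=O(\mathcal R)$. Otherwise take $k=\min\{\lfloor\epsilon/t_0\rfloor,\lfloor d/2\rfloor\}$. Then $\psi(\epsilon/k)=1$, and $N^*=O(1+dt_0/\epsilon)=O(\mathcal R)$. ∎

### A.3 Computational Lower Bound for Leverage Score Model

*Proof of Theorem 4.3.* Constants in this proof may depend on $\kappa$. Rescale the weights to lie in $[\kappa^{-1/2},\kappa^{1/2}]$.

Take a cubic graph with $m$ vertices, Laplacian $L$ and maximum cut $\chi m$, so that $\chi\ge3/4$. By taking disjoint copies, we may assume that $m$ is a square. Let $\gamma>0$ be a small rational constant.

**Construction.** There are $k$ blocks of indices. Block $l$ consists of two single indices $i_l,j_l$ and two sets $U_l,V_l$ of size $m$. Thus $n=k(2m+2)$. Put $i=i_1$ and $j=j_k$.

For $|t|\le\gamma$, define an antisymmetric matrix $J_t$ by the following entries and their negated transposes. All other entries are zero.
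$$(J_t)_{i_l,U_l}=\frac{\gamma\mathbf 1^\top}{\sqrt m},\qquad (J_t)_{U_l,V_l}=\gamma L,\qquad (J_t)_{V_l,j_l}=\frac{\gamma\mathbf 1}{\sqrt m},$$
$$(J_t)_{j_l,i_{l+1}}=\gamma\quad(l<k),\qquad (J_t)_{j,i}=t.$$
Then $\|J_t\|=O(\gamma)$.

Put all $i_l,V_l$ in a first class and all $U_l,j_l$ in a second class. Nonzero entries join different classes, so we may write
$$J_t=\begin{pmatrix}0&-X_t^\top\\X_t&0\end{pmatrix},\qquad A_t=\begin{pmatrix}I\\X_t\end{pmatrix}=A_0+tM.$$
We study $\Delta$ for the pair $(A_\gamma,A_{-\gamma})$, and $\nu=\nu(A_0,M)$.

Let $z_v=w_v$ in the first class and $z_v=1/w_v$ in the second, so that $z$ ranges over the same box as $w$. Let $Z=\mathrm{Diag}(z)$ and $f_t(z)=\det(Z+J_t)$. This polynomial is affine in each variable. Its coefficients are principal minors of an antisymmetric matrix, so they are nonnegative.

A Schur complement shows that $f_t/\det(A_t^\top WA_t)$ does not depend on $t$. Hence
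$$\sigma_v^{A_t}-\sigma_v^{A_{t'}}=\pm z_v\,\partial_{z_v}\log(f_t/f_{t'}).\tag{5}$$

Let $G=(Z+J_0)^{-1}$. Conjugation by $\mathrm{Diag}(I,-I)$ maps $G$ to $G^\top$, so $G_{ji}=-G_{ij}$. The matrix determinant lemma now gives
$$f_t/f_0=(1+tG_{ij})^2+t^2G_{ii}G_{jj}.\tag{6}$$

**The size of $G_{ij}$.** Let $G^{(l)}$ be the inverse of the principal submatrix of $Z+J_0$ on the first $l$ blocks. Only the pair $(j_{l-1},i_l)$ joins block $l$ to the earlier blocks. Block elimination therefore gives
$$G^{(l)}_{i,j_l}=-\gamma\, G^{(l-1)}_{i,j_{l-1}}G^{(l)}_{i_l,j_l}.$$
With $\theta_v=1/z_v$, the Neumann series gives
$$G^{(l)}_{i_l,j_l}=-\gamma^3\big(\theta_{i_l}\theta_{j_l}\,\theta_{U_l}^\top L\theta_{V_l}/m+O(\gamma)\big).$$

Since $L\succeq0$, we have $\max_{x,y\in[-1,1]^m}|x^\top Ly|=4\chi m$. This is the usual encoding of maximum cut as a bilinear maximum (compare [Roh00]). Since $L\mathbf 1=0$, we may center the box, and so the leading term in the parentheses has maximum absolute value $(\kappa-1)^2\chi$. The leading terms for different $l$ use disjoint variables. Therefore
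$$\Psi:=\max_z|G_{ij}|=\gamma^{4k-1}\big((\kappa-1)^2\chi+O(\gamma)\big)^k.\tag{7}$$

At $z=\mathbf 1$ we have $G_{ij}=0$, because $\mathrm{span}(e_i,\mathbf 1_{U_1})$ is invariant under $J_0$.

**From $\Psi$ to $\Delta$ and $\nu$.** Suppose that $\phi=f/f_t$, where $f$ is affine in each variable, and that $\phi(\mathbf 1)=0$. Then
$$\Omega(1/n)\max_z|\phi|\le\max_z\|\nabla\phi\|_\infty\le O(1)\max_z|\phi|.\tag{8}$$
The first inequality is the mean value theorem. For the second, $f_t$ changes by a factor of at most $\kappa$ along a coordinate segment through $z$. On that segment $|f|\le\kappa f_t(z)\max|\phi|$, which bounds the slope of $f$. Together with $|\partial_vf_t|\le f_t/z_v$, this proves (8).

By (6),
$$f_\gamma/f_{-\gamma}-1=4\gamma G_{ij}(1+O(\gamma)),\qquad\partial_t\log f_t|_{t=0}=2G_{ij}.$$
Apply (8) to these two functions and use (5). The maxima of $\|\sigma^{A_\gamma}-\sigma^{A_{-\gamma}}\|_\infty$ and $\|\dot\sigma\|_\infty$ are both within a factor $O(n/\gamma)$ of $\Psi$.

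Every row of $A_t$ has norm at least $\gamma/\sqrt m$, and $\|A_t\|=O(1)$. So all scores lie between $\Omega(\gamma^2/m)$ and $1$. For fixed $\gamma$, both $\Delta$ and $\nu$ are therefore within a factor $n^{O(1)}$ of $\Psi^2$.

**Conclusion.** Fix $\gamma$ small compared with $(\kappa-1)^2(\chi_1-\chi_0)$. By (7), there are constants $0<\beta_0<\beta_1<1$ for which it is NP-hard to distinguish
$$\Delta,\nu\ge n^{-O(1)}\beta_1^k\qquad\text{from}\qquad\Delta,\nu\le n^{O(1)}\beta_0^k.$$

Define $\eta$ by $\beta_0=\beta_1^{1+2\eta}$. In the first case, $N^*\le N:=n^{O(1)}\beta_1^{-k}$. In the second case, for any fixed $a$,
$$n^aN^{1+\eta}\Delta\le n^{a+O(1)}\beta_1^{\eta k}.$$
Take $k=\lceil K\log m\rceil$ with $K$ a large constant. Then $N$ is polynomially bounded and the right side tends to zero, so Lemma 2.3 applies.

Taking $k=m^K$ instead gives a gap of $2^{\Omega(n^{K/(K+1)})}$, which proves the approximation claim. ∎

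### A.4 Upper Bound for Leverage Score Model

We begin with the rounding procedure.

**Lemma A.1.** *There are absolute constants $r_0\in(0,1/10]$ and $\Lambda\ge4$ with the following property. Let $P$ be an orthogonal projection on $\mathbb R^n$, and let $i\in[n]$, $0<r\le r_0$ and $0<\xi\le1/n$. Suppose that*
$$X\succeq0,\qquad X_{ii}\le4,\qquad X_{vv}\le r^2\alpha_v^2\ \ (v\ne i),\qquad\text{where }\alpha_v^2:=(PXP)_{vv}+\xi.\tag{9}$$
*In time polynomial in $k$ and the input length, one can sample $x$ and $y=Px$ such that $|x_v|\le r|y_v|$ for all $v\ne i$, $\mathbb E x_i^2\le5$, and*
$$\mathbb E\sum_{v\ne i}\alpha_v^2\,\mathbb 1\big[|y_v|\le\Lambda^{-k}\alpha_v\big]\le6\cdot2^{-k}+4n\xi.$$

*Proof.* Start from $x=y=0$ and the scale $\mu=1$. Each round updates $x$ and divides $\mu$ by $\Lambda$. For $v\ne i$, define
$$\beta_v=\mu\alpha_v,\qquad s_v=|y_v|-|x_v|/r,\qquad u_v=s_v/\beta_v.$$
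We keep every slack $s_v$ nonnegative. With $F(u)=\min\{1,u^{-1/2}\}$ and $F(0)=1$, the potential is
$$\Phi=\sum_{v\ne i}\alpha_v^2F(u_v).$$
By (9), $\sum_v\alpha_v^2\le\mathrm{tr}X+1\le5+r^2\sum_v\alpha_v^2$. So initially $\Phi\le6$.

**One round.** Draw a fresh $g\sim\mathcal N(0,X)$ and let $h=Pg$. The algorithm needs only a rational $\hat g$ with $\|\hat g-g\|\le r\sqrt\xi$.

For $\tilde y\in\mathbb R^n$, define $\mathcal C(\tilde y)$ by starting from $x+\mu\hat g$ and clipping each coordinate $v\ne i$ to $[-\ell_v,\ell_v]$, where
$$\ell_v=r\big(|\tilde y_v|-s_v/2-\beta_v\big)_+.$$
The map $P\circ\mathcal C$ is an $r$-contraction, and $\beta_v\ge\mu\sqrt\xi$. Iterating the map gives, in polynomial time, a vector $\tilde y$ such that $x'=\mathcal C(\tilde y)$ and $y'=Px'$ satisfy
$$|y'_v-\tilde y_v|\le\beta_v/2\qquad(v\ne i).$$
This tolerance also leaves room for rounding $\beta_v$. The new state is $(x',y')$. Considering $x'_v=0$ and $x'_v\ne0$ separately, we get
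$$s'_v\ge\min\{|y'_v|,\ (s_v+\beta_v)/2\}\ge0.\tag{10}$$

**The clipping error.** Expectations in this step and the next are conditional on the earlier rounds. Let $f=x'-x-\mu\hat g$, and define $\varepsilon$ by
$$y'=y+\mu h+\varepsilon.$$
Since $\|P\|\le1$, we have $\|\varepsilon\|\le\|f\|+r\mu\sqrt\xi$. Also $f_i=0$.

For $v\ne i$, we have $|x_v|=r(|y_v|-s_v)$ and
$$\ell_v\ge r\big(|y_v|-\mu|h_v|-|\varepsilon_v|-s_v/2-3\beta_v/2\big).$$
Since $|f_v|=(|x_v+\mu\hat g_v|-\ell_v)_+$, it follows that
$$|f_v|\le r|\varepsilon_v|+r\beta_v(Z_v-u_v/2)_+,\qquad Z_v:=\frac52+\frac{|g_v|/r+|h_v|}{\alpha_v}.$$

By (9), both $g_v/(r\alpha_v)$ and $h_v/\alpha_v$ are centered Gaussians of variance at most one. Hence $\mathbb EZ_v^{5/2}=O(1)$. Moreover,
$$(Z_v-u_v/2)_+^2\le\sqrt2\,Z_v^{5/2}F(u_v).$$
Take Euclidean norms in the bound on $f$, and move $r\|\varepsilon\|$ to the left side of the bound on $\|\varepsilon\|$. This gives, with an absolute constant $C_1$,
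$$\mathbb E\|\varepsilon\|^2\le C_1r^2\mu^2(\Phi+\xi).\tag{11}$$

**The new potential.** Let $Y_v=|y_v+\mu h_v|/\beta_v$. We have
$$F(\Lambda|y'_v|/\beta_v)\le\sqrt{2/(\Lambda Y_v)}+\Lambda^2\varepsilon_v^2/\beta_v^2.$$
Indeed, the right side is at least one unless $\Lambda Y_v>2$ and $\Lambda|\varepsilon_v|<\beta_v$. In that case $|y'_v|/\beta_v\ge Y_v/2$.

Since $u'_v=\Lambda s'_v/\beta_v$, combining this with (10) yields
$$F(u'_v)\le\sqrt{2/\Lambda}\,\big(F(u_v)+Y_v^{-1/2}\big)+\Lambda^2\varepsilon_v^2/\beta_v^2.\tag{12}$$

Suppose that $\alpha_v^2\ge2\xi$. Then $Y_v$ is the absolute value of a Gaussian whose variance lies in $[1/2,1]$ and whose mean has absolute value $m=|y_v|/\beta_v\ge u_v$. Its density is bounded, so $\mathbb EY_v^{-1/2}=O(1)$. For $m\ge1$, splitting at $Y_v=m/2$ gives
$$\mathbb EY_v^{-1/2}\le\sqrt{2/m}+O(\sqrt m\,e^{-m^2/8}).$$
Thus $\mathbb EY_v^{-1/2}\le C_2F(u_v)$ for an absolute constant $C_2$.

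The indices with $\alpha_v^2<2\xi$ contribute at most $2(n-1)\xi$ to $\Phi'$. For the other indices, multiply (12) by $\alpha_v^2$, sum, and use (11):
$$\mathbb E\Phi'\le\sqrt{2/\Lambda}\,(1+C_2)\Phi+C_1\Lambda^2r^2(\Phi+\xi)+2(n-1)\xi.$$
Choose $\Lambda$ so that the first coefficient is at most $1/4$. Then choose $r_0$ so that $C_1\Lambda^2r_0^2\le1/4$. We obtain $\mathbb E\Phi'\le\Phi/2+2n\xi$.

**The output.** After $k$ rounds, $\mathbb E\Phi\le6\cdot2^{-k}+4n\xi$. If $|y_v|\le\Lambda^{-k}\alpha_v$, then $u_v\le1$ and $F(u_v)=1$. This proves the bound on the sum.

Coordinate $i$ is never clipped, so $x_i=\sum_{t<k}\Lambda^{-t}\hat g_i^{(t)}$. Its root mean square is at most $\sqrt{64/15}+4r/3\le\sqrt5$. ∎

From now on, fix a rational $r\in(0,r_0]$ with $(1+2r)/(1-r)\le\kappa$. Every $w\in[1-r,1+2r]^n$ is then admissible and satisfies $\|K^A(w)\|,\|K^B(w)\|\le2$. Implied constants may depend on $\kappa$. For $0<\tau\le1/2$, define
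$$\mathcal B=[1-r,1+r]^n,\qquad S_i=\{v:\max_{w\in\mathcal B}|K^A_{vi}(w)|\ge\tau\}.$$

**Lemma A.2.** *There is an absolute constant $b_0$ with the following property. Given $A$, $i$ and $\tau$, one can sample $w\in\mathcal B$ in time polynomial in the input length and $\log(1/\tau)$ so that, with probability at least $4/5$,*
$$|K^A_{vi}(w)|\ge(\tau/n)^{b_0}\qquad\text{for all }v\in S_i.\tag{13}$$

*Proof.* Let $P=K^A(\mathbf 1)$ and $\xi=\tau^2/(100n^2)$.

**Relaxation.** For $w^*\in\mathcal B$, put
$$y^*=K^A(w^*)e_i,\qquad x^*=e_i+(I-W^*)y^*.$$
Since $PW^*K^A(w^*)=P$, we have $Px^*=y^*$. Also $|x_i^*|\le2$, and $|x_v^*|\le r|y_v^*|$ for $v\ne i$. So $X=x^*x^{*\top}$ satisfies (9).

The set defined by (9) is convex and bounded. It contains the ball of radius $r^2\xi/2$ around $(r^2\xi/2)I$. For each $v$, maximize $(PXP)_{vv}$ over this set to additive error $\tau^2/2$. The average of these $n$ solutions satisfies (9), and it has $\alpha_v^2\ge\tau^2/(2n)$ for every $v\in S_i$.

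**Rounding.** Apply Lemma A.1 to this average with $k=\lceil\log_2(6/(n\xi))\rceil$. The expectation there is at most $5n\xi=\tau^2/(20n)$. By Markov's inequality, with probability at least $0.85$,
$$|x_i|\le10\qquad\text{and}\qquad|y_v|>\Lambda^{-k}\alpha_v\ \text{ for all }v\in S_i\setminus\{i\}.$$

Set $w_i=1$ and $w_v=1-x_v/y_v$ for $v\ne i$, reading $0/0$ as $0$. Then $w\in\mathcal B$ and $x=x_ie_i+(I-W)y$.

Since $y=Px$, we have $A^\top y=A^\top x$, and so $A^\top Wy=x_iA^\top e_i$. As $y$ lies in the range of $A$, this means $y=x_iK^A(w)e_i$. Hence, for $v\in S_i\setminus\{i\}$,
$$|K^A_{vi}(w)|\ge\frac{\Lambda^{-k}\tau}{10\sqrt{2n}}.$$
If $i\in S_i$, then $K^A_{ii}(w)\ge\frac{1-r}{1+r}\tau$ by monotonicity of the matrix inverse. Since $k=O(\log(n/\tau))$, these bounds give (13). ∎

Define the discrepancy
$$D(w)=\max_v|K^A_{vv}(w)-K^B_{vv}(w)|.$$

**Lemma A.3.** *For each $i$, let $w^{(i)}\in\mathcal B$ satisfy (13). Let $\vartheta=(\tau/n)^{4b_0+2}$. If $D(w^{(i)}+r\mathbf 1_J)\le\vartheta$ for all $i$ and all $|J|\le2$, then*
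$$\max_{\mathcal B}D=O(n^2\sqrt\tau).$$

*Proof.* Fix $i$, and write $w=w^{(i)}$, $K^A=K^A(w)$ and $K^B=K^B(w)$.

**Small minors.** For $J=\{v_1,\dots,v_l\}$, the matrix determinant lemma gives
$$\det(I+rK^A_{JJ})=\frac{\det(A^\top\mathrm{Diag}(w+r\mathbf 1_J)A)}{\det(A^\top WA)}=\prod_{t=1}^l\Big(1+rK^A_{v_tv_t}\big(w+r\mathbf 1_{\{v_1,\dots,v_{t-1}\}}\big)\Big).$$
For $l\le3$, this quantity and its counterpart for $B$ differ by $O(\vartheta)$.

Since $\det(I+rK_{JJ})=\sum_{J'\subseteq J}r^{|J'|}\det K_{J'J'}$, the principal minors of $K^A$ and $K^B$ of order at most three differ by $O(\vartheta)$. Expanding these minors shows the same for
$$K_{vv},\qquad K_{uv}^2,\qquad K_{iu}K_{uv}K_{vi}\qquad(u,v\in[n]).$$
When indices coincide, the third expression is a product of expressions of the first two kinds.

**Entries on $S_i$.** Change the signs of rows of $A$ and $B$ so that column $i$ of both $K^A$ and $K^B$ is nonnegative. This preserves $D$, $S_i$ and the three expressions above.

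Then $|K^A_{vi}-K^B_{vi}|=O(\sqrt\vartheta)$ for every $v$. Comparing the triple products gives
$$K^A_{iu}K^A_{vi}\,|K^A_{uv}-K^B_{uv}|=O(\sqrt\vartheta).$$
By (13) and the choice of $\vartheta$,
$$|K^A_{uv}-K^B_{uv}|=O(\tau/n)\qquad(u,v\in S_i).\tag{14}$$

**Other inputs in $\mathcal B$.** Take any $w^*\in\mathcal B$ and let $y=K^A(w^*)e_i$. Then $\|y\|\le2$, and $|y_v|<\tau$ outside $S_i$.

The vector $\hat y=K^BWy$ lies in the range of $B$ and has norm $O(1)$. Using $K^AWy=y$ and $K^BWK^B=K^B$, we get
$$(y-\hat y)^\top W(y-\hat y)=(Wy)^\top(K^A-K^B)(Wy).$$
By (14), the block $S_i\times S_i$ contributes $O(\tau)$ to the right side. The part of $Wy$ outside $S_i$ has norm $O(\sqrt n\tau)$, so the rest contributes $O(\sqrt n\tau)$. Hence $\|y-\hat y\|=O(n^{1/4}\sqrt\tau)$.

Now use the variational formula
$$K^A_{ii}(w^*)=\max_{z\in\mathrm{range}(A)}(2z_i-z^\top W^*z),$$
whose maximum is attained at $y$. Substituting $\hat y$ in the same formula for $B$ gives
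$$K^A_{ii}(w^*)-K^B_{ii}(w^*)\le O(n^{1/4}\sqrt\tau).$$
This holds for every $i$. Since $\sum_iw_i^*\big(K^A_{ii}(w^*)-K^B_{ii}(w^*)\big)=d-d=0$, each difference has absolute value $O(n^{5/4}\sqrt\tau)$. ∎

**Lemma A.4.** *There is $\omega=\omega(\kappa)>0$ such that $\Delta\le4\kappa n(\max_{\mathcal B}D)^\omega$.*

*Proof.* Let $w^\dagger\in[1,\kappa]^n$ attain $\Delta$. For complex $z$, put $w(z)=\mathbf 1+z(w^\dagger-\mathbf 1)$. On the half-plane $\mathrm{Re}\,z>-1/(2\kappa)$, every weight has real part at least $1/2$.

If $U$ is an orthonormal basis of the range of $A$, then $K^A(w(z))=U(U^\top W(z)U)^{-1}U^\top$. The Hermitian part of $U^\top W(z)U$ is at least $I/2$. So $K^A(w(z))$ is holomorphic on the half-plane and has norm at most $2$. The same holds for $B$.

For $z\in[0,r/\kappa]$ we have $w(z)\in\mathcal B$. Apply the two-constants theorem to $(K^A_{vv}-K^B_{vv})(w(z))/4$, with this segment and $z_0=1$. It gives $D(w^\dagger)\le4(\max_{\mathcal B}D)^\omega$. Finally, $\Delta\le\mathrm{TV}\le\kappa nD(w^\dagger)$. ∎

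*Proof of Theorem 4.4.* We may assume $\Delta>0$.

**A bound on $\log(1/\Delta)$.** Some $K^A_{vv}-K^B_{vv}$ is a nonzero rational function of $w$. Its product with $\det(A^\top WA)\det(B^\top WB)$ is a polynomial of degree at most two in each variable. It is therefore nonzero at some point of $\{1,1+r,1+2r\}^n$. Its value there is a rational number of polynomial bit length. Since $H^2\ge\mathrm{TV}^2/2$, the quantity $\log(1/\Delta)$ is bounded by a fixed polynomial in the input length.

**The algorithm.** Let $\tau$ run through $2^{-1},2^{-2},\dots$ for polynomially many values. For each $\tau$ and each $i$, run Lemma A.2 independently $O(\log n)$ times. For each output $w$, list all vectors $w+r\mathbf 1_J$ with $|J|\le2$. Return the listed vector with the largest discrepancy $D$.

**Correctness.** Let $b_1=b_1(\kappa)$ be a large constant. By the first step, one of the values tried satisfies
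$$\tfrac12(\Delta/n)^{b_1}<\tau\le(\Delta/n)^{b_1}.$$
For this $\tau$, with probability at least $0.99$, every $i$ has a run satisfying (13).

If all listed vectors had $D\le\vartheta$, then Lemmas A.3 and A.4 would give
$$\Delta=O\big(n(n^2\sqrt\tau)^\omega\big).$$
Since $\Delta/n\le1/n\le1/2$, this is false when $b_1$ is large enough. So the returned vector has $D>\vartheta$.

At that input, one output probability differs between the models by at least $(1-r)\vartheta/d\ge\vartheta/(2n)$. Therefore
$$H^2\ge\frac{\vartheta^2}{8n^2}\ge(\Delta/n)^b$$
for a suitable $b=b(\kappa)$. Repeating this input as in Lemma 2.1 gives the efficient tester. ∎
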